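\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title[Long-run risk-sensitive portfolios]
{A Short Existence Proof for Long-Run Optimal Risk-Sensitive
Portfolios in a Bounded Elliptic Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We give a short proof of the infinite horizon theorem
of Goel and Suresh Kumar for a risk-averse investor in a factor model
with bounded, uniformly elliptic coefficients, all Lipschitz except the
interest rate. Their Lyapunov condition turns out to be unsatisfiable,
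so we prove the theorem under a weaker condition which can be
satisfied. One explicit subsolution gives both the limiting growth rate
and an optimal non stationary feedback, and no ergodic Bellman equation
has to be solved. If path dependent strategies are allowed, an optimal
strategy for the lower growth rate exists without any Lyapunov
condition.\par
{\bf Key words.} Risk-sensitive control, factor models, non stationary
optimal strategies, subsolutions.\par
{\bf AMS 2020 subject classification.} 91G10, 93E20, 49L20, 35K58.

\section{Introduction}

This paper concerns long-run investment in a market whose returns and
volatilities depend on diffusing economic factors. The subject goes back
to Merton \cite{merton}. Bielecki and Pliska \cite{bp1,bp2} treated the
risk-sensitive criterion in a linear model, where correlation between
prices and factors allows fixed income securities to be included. Nagai
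\cite{nagai} treated nonlinear models, under an inward drift condition
and a further condition on the solution of the ergodic Bellman equation.

Goel and Suresh Kumar \cite{gk} consider bounded, uniformly elliptic
coefficients, (A1)--(A2) below, and replace Nagai's two conditions by a
Lyapunov condition (A3). Their main result, \cite[Theorem 4.2]{gk},
says that the optimal finite horizon payoff per unit time converges to a
constant, and that this constant is attained by an optimal non
stationary strategy. They quote a Bernstein estimate from \cite{nagai},
pass to the ergodic Bellman equation, and argue for its uniqueness
through a stochastic differential game.

The closest later work also goes through the ergodic equation. Kaise and
Sheu \cite{ks} describe its solutions, and Guasoni and Robertson
\cite{gr} give conditions under which the associated stationary
portfolio is optimal. Ichihara and Sheu \cite{is} and Robertson and Xing
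\cite{rx} obtain finer large time asymptotics than ours, for smoother
coefficients and under Lyapunov or growth conditions. Liang and
Zariphopoulou \cite{lz} use ergodic backward SDEs for strongly
dissipative factors. Puhalskii \cite{puh} uses large deviations and
obtains $\varepsilon$-optimal portfolios in the risk-averse case.

Our proof uses no ergodic equation and no recurrence, and it quotes only
linear PDE theory and stochastic calculus. Let $\rho$ be the
\emph{upper} limit of the optimal payoff per unit time. Averaging the
value function over the horizon gives a stationary subsolution at level
$\rho$. We combine it with the Lyapunov function in the explicit formula
(\ref{key}). The resulting feedback earns at least $\rho T-O(\ln T)$ by
time $T$, which proves convergence and optimality together.

A comment on the hypotheses is needed. Conditions (A1)--(A3) are
inconsistent (Remark \ref{empty}), so the theorem of \cite{gk} holds
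vacuously as printed. We make no use of this. Theorem \ref{main} proves
its conclusion under (A1), (A2) and a satisfiable weakening (A3$'$) of
(A3). We add two complements, neither of which is needed for that proof.
Theorem \ref{free} gives a path dependent optimal strategy under
(A1)--(A2) alone. Theorem \ref{erg} is a version, under (A1), (A2) and
(A3$'$), of the existence and uniqueness statement
\cite[Theorem 4.1]{gk}.

Several ingredients are borrowed. The verification lemma is the usual
duality argument, as in \cite{gr}. The plan of bounding the gradient
through the time derivative is from \cite{nagai}; we carry it out by
rescaling in the manner of Gidas and Spruck \cite{gs}. The exponential
change of variable in Lemma \ref{sum} is standard \cite{ks,rx}, and
perturbing an eigenfunction by a barrier or Lyapunov function is
familiar from principal eigenvalue theory, see \cite{br,abs}. The
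division of capital in Theorem \ref{free} is the device behind Cover's
universal portfolios \cite{cover}. We have not met the construction
(\ref{key}) elsewhere.

Section 2 fixes the model and lists the quoted facts. Section 3 solves
the finite horizon problem with estimates uniform in the horizon.
Section 4 treats the infinite horizon problem, Section 5 concludes, and
the Appendix proves Theorem \ref{erg}.

\section{Problem Formulation}

Let $W$ be a Brownian motion in $\R^{m+n}$. The savings account $S_0$,
the prices $S_1,\dots,S_m$ and the factor process $X$ in $\R^n$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
dS_0&=S_0\,r(X)\,dt,\\
dS_i&=S_i\Big[a_i(X)\,dt+\sum_{k=1}^{m+n}\sigma_{ik}(X)\,dW_k\Big],
\quad i=1,\dots,m,\\
dX&=\mu(X)\,dt+\Lambda(X)\,dW,\qquad X(0)=x,
\end{aligned}
\right.
\end{equation}
with positive initial prices. The following assumptions of \cite{gk}
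are in force throughout.

\smallskip
\noindent{\bf (A1)} $a,\mu,\sigma,\Lambda$ are bounded and Lipschitz;
$r$ is positive, bounded and measurable.

\noindent{\bf (A2)} $\sigma\sigma^\top$ and $M:=\Lambda\Lambda^\top$
are uniformly positive definite.
\smallskip

If $h(t)\in\R^m$ lists the fractions of wealth in the risky securities
and $\bar1=(1,\dots,1)^\top$, the wealth obeys
\begin{equation}\label{wealth}
dV=V\big[r+h\cdot(a-r\bar1)\big]dt+V\,(\sigma^\top h)\cdot dW,
\qquad V(0)=v>0 .
\end{equation}
Fix $\theta>0$ and put $\gamma=\theta/2$, $\beta=\gamma/(1+\gamma)$.
The two criteria are
\[
J^T_\theta(v,x,h)=-\frac1\gamma\ln E\big[V(T)^{-\gamma}\big],\qquad
J_\theta(v,x,h)=\liminf_{T\to\infty}\frac1T J^T_\theta(v,x,h).
\]

\begin{definition}
A strategy $h$ is {\bf admissible} if it is progressively measurable for
the completed filtration of $(S,X)$ and $E\int_0^T|h|^2dt<\infty$ for
all $T$. It is {\bf optimal} for a criterion if it maximizes that
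criterion among admissible strategies.
\end{definition}

A strategy given only on $[0,T]$ is extended by zero. Fix $p=n+3$, so
that functions in the Sobolev spaces $W^{2,p}$ and $W^{1,2}_p$ have
continuous spatial gradients. Differential equations and inequalities
hold almost everywhere. Write $Af=\frac12\tr(M\nabla^2f)$. Besides
interior elliptic regularity and the strong maximum principle
\cite[Theorems 9.19 and 9.6]{gt}, we use three textbook facts.

\begin{itemize}
\item[(F1)] A diffusion with bounded drift and diffusion matrix $M$
spends no time in Lebesgue null sets of $(t,x)$, and It\^o's formula
holds along it for functions locally in $W^{1,2}_p$
\cite[Chapter 2]{kr1}.
\item[(F2)] The $W^{2,p}$ norm of $f$ on a ball is at most
$C(\|f\|_\infty+\|Af\|_\infty)$, the latter norms being taken on the
doubled ball. The constant depends on $M$ only through its ellipticity,
supremum and Lipschitz bounds \cite[Theorem 9.11]{gt}.
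\item[(F3)] The transition semigroup $P_t$ of $A$ satisfies
\[
\|\nabla P_tg\|_\infty\le
C_0\min\{\|\nabla g\|_\infty,\ t^{-1/2}\|g\|_\infty\},\qquad 0<t\le1 .
\]
For bounded measurable $f$, the function
$z(t)=\int_0^tP_{t-s}f(s)\,ds$ is in $W^{1,2}_p$ on bounded cylinders
and solves $\partial_tz=Az+f$ \cite[Chapter IV, \S\S9--14]{lsu}.
\end{itemize}

\section{Finite Horizon Problem}

Let $\Pi=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma$ be the orthogonal
projection onto the range of $\sigma^\top$, and let
$\eta=\sigma^\top(\sigma\sigma^\top)^{-1}(a-r\bar1)$. Set
\[
Q=\gamma\Lambda(I-\beta\Pi)\Lambda^\top,\quad B=\mu-\beta\Lambda\eta,
\quad U=r+\frac{|\eta|^2}{2(1+\gamma)},\quad \kappa=\sup U .
\]
These are bounded, and $Q$ is Lipschitz. Since $\gamma(1-\beta)=\beta$,
\begin{equation}\label{QM}
\beta M\le Q\le\gamma M .
\end{equation}
The Bellman operator and its maximizing selector are
\begin{align*}
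\F w&=Aw+B\cdot\nabla w-\tfrac12\nabla w^\top Q\nabla w+U,\\
H(x,q)&=\frac1{1+\gamma}(\sigma\sigma^\top)^{-1}
\big(a-r\bar1-\gamma\sigma\Lambda^\top q\big).
\end{align*}
(This corrects a factor in \cite[(3.4)]{gk} and a sign in
\cite[Theorem 3.2]{gk}.)

Let $\mathcal W_T$ consist of the functions on $[0,T]\times\R^n$ which
are in $W^{1,2}_p$ on bounded cylinders and whose gradient grows at most
polynomially in $x$, uniformly in $t$. For $w\in\mathcal W_T$ the
strategy
\[
h^w(t)=H\big(X(t),\nabla w(t,X(t))\big)
\]
is admissible, because $X$ has moments of all orders.

\begin{lemma}\label{ver}
Let $w\in\mathcal W_T$.
\begin{itemize}
\item[(i)] If $(\partial_t+\F)w\ge0$ and $w(T,\cdot)\le c$, then
$J^T_\theta(v,x,h^w)\ge\ln v+w(0,x)-c$.
\item[(ii)] If $(\partial_t+\F)w\le0$, $w(T,\cdot)\ge0$ and $\nabla w$
is bounded, then $J^T_\theta(v,x,h)\le\ln v+w(0,x)$ for every
admissible $h$.
\end{itemize}
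\end{lemma}

\noindent{\bf Proof:} Put $z=\Lambda^\top\nabla w$,
$\pi=\sigma^\top h^w=(\eta-\gamma\Pi z)/(1+\gamma)$ and
$\xi=\gamma(\pi+z)$. Expanding the squares gives
\[
r+\pi\cdot\eta-\tfrac12|\pi|^2-\tfrac\gamma2|\pi+z|^2
=U-\beta\eta\cdot z-\tfrac12\nabla w^\top Q\nabla w .
\]
Let $V^w$ be the wealth of $h^w$ and $Y=\ln V^w+w(t,X)$. By It\^o's
formula,
\[
\gamma\,dY=\big[\gamma(\partial_t+\F)w+\tfrac12|\xi|^2\big]dt
+\xi\cdot dW .
\]
Hence, if $Z$ is the stochastic exponential of $-\int\xi\cdot dW$,
\begin{equation}\label{id}
V^w(T)^{-\gamma}=e^{-\gamma Y(0)}Z(T)
\exp\Big(\gamma w(T,X(T))-\gamma\int_0^T(\partial_t+\F)w\,dt\Big).
\end{equation}
Part (i) follows from $EZ(T)\le1$.

In (ii), $\xi$ is bounded, so $EZ(T)=1$. Let $V$ be the wealth of $h$
and $\Gamma=V/V^w$. Since $\eta-\pi=\Pi\xi$,
\[
d\Gamma/\Gamma=(\sigma^\top h-\pi)\cdot\big(dW+(\eta-\pi)dt\big)
=(\sigma^\top h-\pi)\cdot(dW+\xi\,dt).
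\]
Thus $Z\Gamma$ is a positive local martingale and
$E[Z(T)\Gamma(T)]\le1$. By (\ref{id}) and Jensen's inequality,
\[
E[V(T)^{-\gamma}]\ge e^{-\gamma Y(0)}E[Z(T)\Gamma(T)^{-\gamma}]
\ge e^{-\gamma Y(0)},
\]
which is (ii). \hfill$\Box$

\begin{lemma}\label{grad}
For each $c$ there is $K(c)$ such that $|\nabla w|\le K(c)$ whenever
$w\in W^{2,p}_{loc}(\R^n)$ and $|\F w|\le c$.
\end{lemma}

\noindent{\bf Proof:} Suppose that $|\F w_k|\le c$ and
$|\nabla w_k(\bar x_k)|\to\infty$. Let $R_k$ be the maximum of
$(1-|x-\bar x_k|)|\nabla w_k(x)|$, attained at $x_k$, and let
$s_k=|\nabla w_k(x_k)|$. Then $s_k\ge R_k\to\infty$. The functions
$f_k(y)=w_k(x_k+y/s_k)-w_k(x_k)$ satisfy
\[
|\nabla f_k(0)|=1,\qquad
|\nabla f_k(y)|\le\frac{R_k}{R_k-|y|}\quad\text{for }|y|<R_k .
\]
Dividing $\F w_k$ by $s_k^2$ shows that
$\tr(M\nabla^2f_k)-\nabla f_k^\top Q\nabla f_k\to0$ in
$L^\infty_{loc}$, where $M$ and $Q$ are evaluated at $x_k+y/s_k$. Along
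a subsequence these coefficients tend locally uniformly to constant
positive definite matrices $M_0,Q_0$. By (F2), a further subsequence of
$f_k$ converges weakly in $W^{2,p}_{loc}$ and in $C^1_{loc}$ to a
function $f$ with
\[
\tr(M_0\nabla^2f)=\nabla f^\top Q_0\nabla f,\qquad
|\nabla f|\le1=|\nabla f(0)| .
\]
By elliptic regularity $f$ is smooth. With $e=\nabla f(0)$, the function
$g=e\cdot\nabla f$ solves $\tr(M_0\nabla^2g)=2\nabla f^\top Q_0\nabla g$
and attains its maximum $1$ at the origin. By the strong maximum
principle $g\equiv1$, so $\nabla f\equiv e$. The equation now reads
$0=e^\top Q_0e$, a contradiction. \hfill$\Box$

\medskip
From now on $K=K(\kappa)$.

\begin{theorem}\label{fin}
Assume (A1)--(A2). The problem $\partial_tu=\F u$, $u(0,\cdot)=0$ has a
solution belonging to every $\mathcal W_T$, with
\begin{equation}\label{lip}
0\le\partial_tu\le\kappa,\qquad|\nabla u|\le K .
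\end{equation}
The strategy $h^T_\theta(t)=H(X(t),\nabla u(T-t,X(t)))$, $t\le T$, is
optimal for the horizon $T$, and
$J^T_\theta(v,x,h^T_\theta)=\ln v+u(T,x)$.
\end{theorem}

\noindent{\bf Proof:} First let $u\in\mathcal W_{T_0}$ be any solution
with bounded gradient, and let $T\le T+s\le T_0$. Lemma \ref{ver} with
$w=u(T-t,x)$ gives the last sentence of the theorem. Taking $h=0$ shows
that $u\ge0$, and Lemma \ref{ver}(ii) with $w=\kappa(T-t)$ shows that
$u(T,\cdot)\le\kappa T$. Now apply both parts of the lemma to
$w=u(T+s-t,x)$, whose values at $t=T$ lie in $[0,\kappa s]$. This gives
\[
u(T+s,x)-\kappa s\le u(T,x)\le u(T+s,x).
\]
So $0\le\F u=\partial_tu\le\kappa$, and Lemma \ref{grad}, applied for
almost every $t$, yields (\ref{lip}).

For existence write $\F w=Aw+G(x,\nabla w)$. The function $G(x,q)$ is
bounded and Lipschitz in $q$ on bounded sets, uniformly in $x$. Let $g$
be bounded with $|\nabla g|\le K$. By (F3), for some $\delta>0$
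independent of $g$, the map
\[
w\mapsto P_tg+\int_0^tP_{t-s}G(\cdot,\nabla w(s))\,ds,
\qquad0\le t\le\delta,
\]
is a contraction of $\{\|\nabla w\|_\infty\le C_0K+1\}$ in the norm
$\|w\|_\infty+\|\nabla w\|_\infty$. Start with $g=0$. By (\ref{lip}) we
can restart at $\delta,2\delta,\dots$. At each stage the pieces join to
a solution of $u(t)=\int_0^tP_{t-s}G(\cdot,\nabla u(s))\,ds$, which has
the required regularity by (F3). \hfill$\Box$

\section{Infinite Horizon Problem}

Put $L^{h,\omega}f=Af+(\mu+\Lambda\omega+\gamma\Lambda\sigma^\top h)
\cdot\nabla f$. Here are the stability condition of \cite{gk} and the
one we use.

\smallskip
\noindent{\bf (A3)} There is a nonnegative $\ell\in C^2(\R^n)$, with
gradient of polynomial growth, such that
$L^{h,\omega}\ell(x)\to-\infty$ as $|x|\to\infty$ for all $h\in\R^m$,
$\omega\in\R^{m+n}$.

\noindent{\bf (A3$'$)} There is a nonnegative $\ell\in C^2(\R^n)$, with
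gradient of polynomial growth, such that
$\liminf_{|x|\to\infty}\F(-\ell)(x)>\kappa$.
\smallskip

To compare them, note that
\[
\F(-\ell)=U-L^{0,\omega(x)}\ell\quad\text{for}\quad
\omega(x)=\tfrac\gamma2(I-\beta\Pi)\Lambda^\top\nabla\ell-\beta\eta .
\]
So (A3), taken uniformly in $(h,\omega)$ as in the appendix of
\cite{gk}, gives (A3$'$) by substitution. Condition (A3$'$) retains just
one feedback $\omega(x)$, and a finite bound in place of $-\infty$.
Remark \ref{empty} disposes of the non uniform reading of (A3), and
Remark \ref{ex} gives models satisfying (A3$'$).

Define
\[
\rho=\rho(\theta)=\limsup_{T\to\infty}\frac{u(T,0)}{T}\in[0,\kappa].
\]

\begin{lemma}\label{avg}
There is $\hat u\in W^{2,p}_{loc}(\R^n)$ with $\hat u(0)=0$,
$|\nabla\hat u|\le K$ and $\F\hat u\ge\rho$.
\end{lemma}

\noindent{\bf Proof:} Let $u_T=\frac1T\int_0^T(u(t,\cdot)-u(t,0))\,dt$.
Since $\F$ is concave,
\[
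\F u_T(x)\ge\frac1T\int_0^T\partial_tu(t,x)\,dt=\frac{u(T,x)}T
\ge\frac{u(T,0)-K|x|}{T}.
\]
By (\ref{lip}) and the equation, $|\nabla u_T|\le K$ and $Au_T$ is
bounded uniformly in $T$. By (F2) we can choose $T_k\to\infty$ such that
$u(T_k,0)/T_k\to\rho$ and $u_{T_k}$ converges weakly in $W^{2,p}_{loc}$
and in $C^1_{loc}$. The limit is the required function. \hfill$\Box$

\begin{lemma}\label{sum}
Let $w_1,w_2\in\mathcal W_T$. Define $w$ by
$e^{-\beta w}=e^{-\beta w_1}+e^{-\beta w_2}$, and let
$\alpha_i=e^{\beta(w-w_i)}$, so that $\alpha_1+\alpha_2=1$. Then
$w\in\mathcal W_T$ and
\[
(\partial_t+\F)w\ge\alpha_1(\partial_t+\F)w_1
+\alpha_2(\partial_t+\F)w_2 .
\]
\end{lemma}

\noindent{\bf Proof:} The first derivatives of $w$ are the averages of
those of $w_1,w_2$ with weights $\alpha_1,\alpha_2$. With
$d=\nabla w_1-\nabla w_2$,
\begin{align*}
\nabla^2w&=\textstyle\sum_i\alpha_i\nabla^2w_i
-\beta\alpha_1\alpha_2\,dd^\top,\\
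\nabla w^\top Q\nabla w&=\textstyle\sum_i\alpha_i
\nabla w_i^\top Q\nabla w_i-\alpha_1\alpha_2\,d^\top Qd .
\end{align*}
So the left side of the inequality exceeds the right side by
$\frac12\alpha_1\alpha_2\,d^\top(Q-\beta M)d$, which is nonnegative by
(\ref{QM}). \hfill$\Box$

\begin{theorem}\label{main}
Assume (A1), (A2) and (A3$\,'$). There is a function $H^*(t,x)$ such
that, for all $v>0$ and $x\in\R^n$, the strategy $h^*(t)=H^*(t,X(t))$ is
admissible and the following hold.
\begin{itemize}
\item[(i)] Both limits below exist, and
\[
J_\theta(v,x,h^*)=\lim_{T\to\infty}\frac1TJ^T_\theta(v,x,h^*)
=\lim_{T\to\infty}\frac1TJ^T_\theta(v,x,h^T_\theta)=\rho(\theta).
\]
\item[(ii)] Every admissible $h$ has
$\limsup_{T\to\infty}\frac1TJ^T_\theta(v,x,h)\le\rho(\theta)$. In
particular, $h^*$ is optimal for the infinite horizon problem.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} By (A3$'$) there are a closed ball $D$ about the
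origin and constants $\varepsilon,C>0$ with
\begin{equation}\label{lyap}
\F(-\ell)\ge\kappa+\varepsilon-C\mathbf 1_D .
\end{equation}
Choose $c$ so large that $\beta Ce^{\beta(\hat u+\ell-c)}\le1$ on $D$,
and define $w$ by
\begin{equation}\label{key}
e^{-\beta w(t,x)}=e^{\beta\rho t}\left(\frac{e^{-\beta\hat u(x)}}{1+t}
+\frac{e^{\beta(\ell(x)-c)}}{(1+t)^2}\right).
\end{equation}
This is the function of Lemma \ref{sum} for
\[
w_1=\hat u-\rho t+\tfrac1\beta\ln(1+t),\qquad
w_2=c-\ell-\rho t+\tfrac2\beta\ln(1+t).
\]
Lemma \ref{avg} gives $(\partial_t+\F)w_1\ge1/(\beta(1+t))$. From
(\ref{lyap}) and $\rho\le\kappa$ we get
$(\partial_t+\F)w_2\ge-C\mathbf 1_D$. Since
$\alpha_2/\alpha_1=e^{\beta(\hat u+\ell-c)}/(1+t)$,
\[
(\partial_t+\F)w\ge\frac{\alpha_1}{1+t}
\Big(\frac1\beta-Ce^{\beta(\hat u+\ell-c)}\mathbf 1_D\Big)\ge0 .
\]
Moreover $w(T,\cdot)\le w_2(T,\cdot)\le c-\rho T+\frac2\beta\ln(1+T)$.
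Take $H^*(t,x)=H(x,\nabla w(t,x))$. By Lemma \ref{ver}(i), for every $T$,
\[
J^T_\theta(v,x,h^*)\ge\ln v+w(0,x)-c+\rho T-\tfrac2\beta\ln(1+T).
\]
By Theorem \ref{fin}, every admissible $h$, including $h^*$, satisfies
\[
J^T_\theta(v,x,h)\le J^T_\theta(v,x,h^T_\theta)\le\ln v+u(T,0)+K|x| .
\]
Divide the last two displays by $T$. Since $\limsup u(T,0)/T=\rho$, both
(i) and (ii) follow. \hfill$\Box$

\medskip
The strategy called $h_\theta$ in \cite[Theorem 4.2]{gk} is
$h^T_\theta$, which depends on the horizon. The assertion made there
(see \cite[(4.9)--(4.10)]{gk}) is that
$T^{-1}J^T_\theta(v,x,h^T_\theta)\to\rho(\theta)$ and that no admissible
strategy does better. Theorem \ref{main} contains this, and also
supplies a single strategy attaining $\rho(\theta)$. The proof of the
main result is thus complete. We turn to the two complements.

\begin{theorem}\label{free}
Assume only (A1)--(A2). For all $v>0$ and $x\in\R^n$ there is a bounded
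admissible strategy $\bar h$ with
\[
J^T_\theta(v,x,\bar h)\ge\sup_hJ^T_\theta(v,x,h)-\kappa-2\ln(1+T)
\qquad\text{for all }T\ge1 .
\]
Hence $\bar h$ is optimal for the infinite horizon problem. The optimal
value is $\liminf_{T\to\infty}u(T,0)/T$, independently of $(v,x)$.
\end{theorem}

\noindent{\bf Proof:} For $N=1,2,\dots$ let $V_N$ be the wealth of
$h^N_\theta$, with $V_N(0)=v$. Put
\[
c_N=\frac1{N(N+1)},\qquad V=\sum_Nc_NV_N,\qquad
\bar h=\frac1V\sum_Nc_NV_Nh^N_\theta .
\]
By (\ref{lip}) the $h^N_\theta$ are uniformly bounded. So $\bar h$ is
bounded, $\sup_NE\sup_{t\le T}V_N(t)^2<\infty$, and the equations
(\ref{wealth}) may be summed. As $\sum c_N=1$, the process $V$ is the
wealth of $\bar h$ starting from $v$. For $N=\lfloor T\rfloor$ we have
$V(T)\ge c_NV_N(N)$, because $h^N_\theta$ holds only cash after time $N$
and $r>0$. Therefore
\[
J^T_\theta(v,x,\bar h)\ge\ln c_N+\ln v+u(N,x)
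\ge\ln v+u(T,x)-\kappa-2\ln(1+T).
\]
The assertions now follow from Theorem \ref{fin}. \hfill$\Box$

\begin{theorem}\label{erg}
Assume (A1), (A2) and (A3$\,'$). Then $(\rho,\hat u)$ is the unique pair
$(\rho',w)\in\R\times W^{2,p}_{loc}(\R^n)$ such that $\F w=\rho'$,
$w(0)=0$ and $w+\ell$ is bounded below.
\end{theorem}

The proof is in the Appendix. The uniqueness class contains every
normalized solution tending to $+\infty$, which is the class in
\cite[(4.2)]{gk}. That growth condition cannot be imposed on $\hat u$
under (A3$'$), since $\hat u=0$ when $U$ is constant.

\begin{remark}\label{empty}\rm
Under (A1)--(A2) no function satisfies (A3), even if the limit is
required only for each fixed $(h,\omega)$. Indeed,
$\omega_0(x)=-\Lambda^\top M^{-1}\mu$ stays in a fixed cube, and
$L^{0,\omega}\ell$ is affine in $\omega$. Applying (A3) at the finitely
many vertices gives $A\ell=L^{0,\omega_0(x)}\ell\to-\infty$. Now let
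$x_y$ minimize $\ell(x)+\frac12|x-y|^2$. Then $y=x_y+\nabla\ell(x_y)$,
so $|x_y|\to\infty$ as $|y|\to\infty$. But $\nabla^2\ell(x_y)\ge-I$, so
$A\ell(x_y)$ is bounded below, a contradiction. Thus Theorem \ref{main}
covers the hypotheses of \cite{gk} on either reading.
\end{remark}

\begin{remark}\label{ex}\rm
Condition (A3$'$) is compatible with (A1)--(A2). Suppose that
$M\le\bar mI$ and
\[
\limsup_{|x|\to\infty}\frac{B(x)\cdot x}{|x|}\le-b<0,\qquad
b^2>\theta\bar m\,(\sup U-\inf U).
\]
Then $\ell=\frac b{\gamma\bar m}\sqrt{1+|x|^2}$ gives
$\liminf\F(-\ell)\ge\inf U+b^2/(\theta\bar m)>\kappa$. For any given
$\theta,a,r,\sigma,\Lambda$, this covers
$\mu(x)=-kx/\sqrt{1+|x|^2}$ with $k$ large. This special case is an
inward drift condition of the type used in \cite{nagai}.
\end{remark}

\section{Conclusion}

Under (A1)--(A2), a long-run optimal portfolio is obtained by dividing
the capital among the finite horizon optimizers. Under (A3$'$) as well,
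the optimal growth rate is a true limit and is attained by a function of
time and the factors. A stationary subsolution suffices for this,
because the slowly varying weights in (\ref{key}) absorb the error made
on a compact set at only logarithmic cost. No restriction is placed on
the correlation $\sigma\Lambda^\top$, so fixed income securities are
allowed as in \cite{gk}.

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{erg}.} For $w$ with bounded gradient
let $\LL_wf=Af+(B-Q\nabla w)\cdot\nabla f$. The drift is bounded, so a
diffusion with this generator exists by Girsanov's theorem. We have
\begin{equation}\label{lin}
\F(w+f)=\F w+\LL_wf-\tfrac12\nabla f^\top Q\nabla f .
\end{equation}
Taking $f=-\ell-w$ and using (\ref{lyap}) gives
\begin{equation}\label{out}
\LL_w(w+\ell)\le\F w-\kappa-\varepsilon\quad\text{outside }D .
\end{equation}

\smallskip
\noindent{\it Step 1: $\hat u+\ell$ is bounded below.} Let $R$ be the
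radius of $D$, and put $g(t,x)=u(T-t,x)-u(T-t,0)+\ell(x)$. By
(\ref{lip}) and (\ref{out}),
$(\partial_t+\LL_{u(T-t,\cdot)})g\le0$ outside $D$. Also $g\ge-KR$ if
$x\in D$ or $t=T$. Apply It\^o's formula along the corresponding
diffusion until it hits $D$ or time $T$ is reached. This gives
$u(T,x)-u(T,0)+\ell(x)\ge-KR$. Averaging as in Lemma \ref{avg} yields
$\hat u+\ell\ge-KR$.

\smallskip
\noindent{\it Step 2: $\F\hat u=\rho$.} If not, choose a bounded,
compactly supported $g$, not almost everywhere zero, with
$0\le g\le\F\hat u-\rho$. The operator $\LL_{\hat u}$ is uniformly
elliptic, with bounded coefficients and uniformly continuous leading
part. So for large $\lambda$ the equation
$\lambda\chi-\LL_{\hat u}\chi=g$ has a solution $\chi\in W^{2,p}(\R^n)$
\cite[Chapter 11]{kr2}. It has bounded gradient and vanishes at
infinity, and it is positive by the strong maximum principle.

Take $s>0$ with $se^\chi\le\min(1,1/\gamma)$, and let
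$w_1=\hat u+se^\chi$. By (\ref{lin}) and (\ref{QM}),
\[
\F w_1\ge\rho+g+se^\chi\Big(\lambda\chi-g
+\tfrac12(1-\gamma se^\chi)\nabla\chi^\top M\nabla\chi\Big)
\ge\rho+s\lambda\chi .
\]
Combine $w_1$ with $w_2=c-\ell$ by Lemma \ref{sum}. Here
$\alpha_2/\alpha_1=e^{\beta(w_1+\ell-c)}$, so for large $c$
\[
\F w-\rho\ge\alpha_1s\lambda\chi+\alpha_2(\varepsilon-C\mathbf 1_D)
\ge\varepsilon\alpha_2 .
\]
By Step 1, $\varepsilon':=\inf\varepsilon\alpha_2>0$. Since $w\le c$,
Lemma \ref{ver}(i) applied to $w-(\rho+\varepsilon')t$ gives
$u(T,0)\ge w(0)-c+(\rho+\varepsilon')T$. This contradicts the definition
of $\rho$.

\smallskip
\noindent{\it Step 3: uniqueness.} We use the standard recurrence
argument, cf.\ \cite{ks} and \cite[\S4.1]{rx}. Take $(\rho,\hat u)$ and
any other pair in the stated class, and label them $(\rho_1,w_1)$,
$(\rho_2,w_2)$ with $\rho_1\le\rho_2$. Then $\rho_1\le\kappa$, and both
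gradients are bounded by Lemma \ref{grad}. By (\ref{out}),
$\LL_{w_1}(w_1+\ell)\le-\varepsilon$ outside $D$. As $w_1+\ell$ is
bounded below, the $\LL_{w_1}$-diffusion hits $D$ almost surely.

By (\ref{lin}) and (\ref{QM}), the positive function
$q=e^{\beta(w_1-w_2)}$ satisfies
$\LL_{w_1}q\le\beta(\rho_1-\rho_2)q\le0$. Stopping on hitting $D$ gives
$q\ge\min_Dq$ everywhere. So $q$ attains its minimum and is constant by
the strong maximum principle. Since $q(0)=1$, we get $w_1=w_2$, and then
$\rho_1=\rho_2$. \hfill$\Box$

\end{document}
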